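# A PRIMAL-DUAL EXTERIOR POINT METHOD WITH AN ITERATION BOUND POLYLOGARITHMIC IN THE SMOOTHING PARAMETER UNDER A LINEAR INDEPENDENCE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Igarashi and Yabe proved that, for a fixed smoothing parameter $\mu$, the accumulation points of their primal-dual exterior point method satisfy the shifted KKT conditions. We keep their Newton direction and merit function, change the step rule, and prove a quantitative theorem. Suppose that the gradients are locally Lipschitz and that, uniformly in $\mu$, the Hessian approximations are bounded, the reduced Newton matrices are positive definite, and the iterates stay in a compact set on which the linear independence constraint qualification holds. Then the residual falls below $\varepsilon$ within $O(\varepsilon^{-2}\log^2(2/(\mu\varepsilon)))$ iterations, even for nonconvex problems with nonlinear constraints. The factor $\varepsilon^{-2}$ improves to $\log(2/\varepsilon)$ for strongly convex problems with affine constraints and, when $\mu$ is small, for $C^2$ problems whose KKT points are nondegenerate. Without linear independence, the first bound holds with a constant depending on $\mu$. In contrast, the original step rule with admissible Hessian approximations can need $\Omega(\mu^{-2/3})$ iterations on a strongly convex quadratic problem in four variables.

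**Key words:** *nonlinear optimization, primal-dual exterior point method, smoothing, global convergence, iteration complexity*

**Mathematics Subject Classification:** *65K05, 90C30, 90C60*

## 1 Introduction

We study the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\ x\ge 0, \tag{1.1}$$

with continuously differentiable $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$.

Exterior point methods let the iterates violate the bounds, which makes them attractive for warm starts. Yamashita and Tanabe [15] fixed a penalty parameter $\rho>0$ and replaced (1.1) by

$$\text{minimize } f(x)+\rho\sum_{i=1}^n\max\{-x_i,0\}\quad\text{subject to}\quad g(x)=0. \tag{1.2}$$

They smoothed the objective with a parameter $\mu>0$ and applied a primal-dual Newton method. Igarashi and Yabe [13] added a quadratic penalty of weight $1/\mu$ and obtained a differentiable primal-dual merit function. Their main result [13, Theorem 3.7] concerns a line search method, Algorithm LS, with fixed $\mu$. If the iterates and Hessian approximations are bounded and the reduced Newton matrices are uniformly positive definite, then every accumulation point is a shifted KKT point. No rate is given, and the constants in the proof deteriorate like powers of $1/\mu$.

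The same linearization of the smoothed absolute value was used earlier by Chan, Golub and Mulet [5] and by Andersen, Christiansen, Conn and Overton [1]. It is valued for its observed robustness when $\mu$ is small. The closest complexity result known to us is due to Fountoulakis and Gondzio [9]. They treated strongly convex $l_1$-regularized problems, which have the form (1.2) with $m=0$, and allowed inexact linear solves. Their iteration bound grows polynomially in $1/\mu$.

Powers of the parameter also appear in related analyses. Böhm and Wright [2] obtained $O(\varepsilon^{-3})$ iterations for nonconvex smoothing. Hinder and Ye [12] obtained $O(\mu^{-7/4})$ for a log barrier method with accuracy $\mu$. The bounds of Goyens and Grapiglia [10] for quadratic penalty subproblems grow polynomially with the penalty weight.

Methods of other types need no smoothing. The order $\varepsilon^{-2}$ is attained by solving nonsmooth subproblems [4]. With exact Hessians, the order $\varepsilon^{-3/2}$ is attained for linear constraints [11] and for equality constraints [7]. Our subject is the dependence on $\mu$, and we do not improve these exponents of $\varepsilon$.

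In this paper, we give a new step rule for the direction and merit function of [13] and prove the following results.

- Under the assumptions of [13], the residual tends to zero, and it falls below $\varepsilon$ within $C\varepsilon^{-2}\log^2(2/(\mu\varepsilon))$ iterations. The constant $C$ is independent of $\mu$ if those assumptions and a linear independence condition hold uniformly in $\mu$ (Theorem 3.5).
- For strongly convex problems with affine $g$, and for nondegenerate $C^2$ problems with small $\mu$, the factor $\varepsilon^{-2}$ becomes $\log(2/\varepsilon)$ (Theorem 3.7). Under the same uniformity, the inner tolerance of order $\mu$ used in [13] is thus reached in $O(\log^3(2/\mu))$ iterations.
- Algorithm LS can need $\Omega(\mu^{-2/3})$ iterations under all these assumptions, even for a fixed tolerance (Theorem 4.1).

To our knowledge, these are the first global bounds for this family of Newton methods that are polylogarithmic in $1/\mu$.

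Section 2 recalls the Newton equations and proves three scalar inequalities. Section 3 presents the algorithm and the upper bounds, and Section 4 gives the lower bound.

## 2 Preliminaries

Let $0<\mu\le1$, $w=(x,y,z)$ and $L(w)=f(x)-y^Tg(x)-z^Tx$. Let $A(x)$ be the Jacobian of $g$. For each component, with $0\le z_i\le\rho$, define

$$u_i=\sqrt{x_i^2+\mu^2},\quad h(x_i)=\frac{u_i-x_i}{2},\quad t_i=\frac{h(x_i)}{u_i}\in(0,1),\quad \hat z_i=\rho t_i,\quad v_i=(1-t_i)z_i+t_i(\rho-z_i).$$

We write $U=\operatorname{diag}(u_i)$ and $V=\operatorname{diag}(v_i)$, and drop the index $i$ when discussing one component. Direct calculation gives

$$h'=-t,\qquad h''=\frac{\mu^2}{2u^3},\qquad t(1-t)=\frac{\mu^2}{4u^2},$$

$$v=\hat z+\frac{zx}{u}=z+t(\rho-2z),\qquad \frac{\rho\mu^2}{4u^2}\le v\le\rho. \tag{2.1}$$

A point $w$ with $z\in[0,\rho]^n$ is a shifted KKT (SKKT) point if

$$r(w,\mu)\equiv\begin{pmatrix}\nabla_xL(w)\\ g(x)+\mu y\\ \big(u_iz_i-\rho h(x_i)\big)_{i=1}^n\end{pmatrix}=0.$$

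For $\mu=0$, these are the KKT conditions of (1.2). The merit function of [13], with $\sigma>0$, is

$$F(x,y)=F_0(x)+\frac\sigma2\|g(x)+\mu y\|^2,\qquad F_0(x)=f(x)+\rho\sum_{i=1}^nh(x_i)+\frac{\|g(x)\|^2}{2\mu}.$$

Let $G$ be a symmetric approximation of $\nabla_x^2L(w)$. In terms of $\tilde y=y+\Delta y$ and $\tilde z=z+\Delta z$, the Newton equations of [13] read

$$\nabla f-A^T\tilde y-\tilde z=-G\Delta x,\qquad g+\mu\tilde y=-A\Delta x,\qquad \tilde z=\hat z-U^{-1}V\Delta x. \tag{2.2}$$

Eliminating the multipliers, we obtain

$$B\Delta x=-\nabla F_0(x),\qquad B=G+U^{-1}V+\frac1\mu A^TA. \tag{2.3}$$

The derivative of $F$ along $(\Delta x,\Delta y)$ is therefore $-\delta^2$, where

$$\delta^2=\Delta x^TB\Delta x+\sigma\|g+\mu y\|^2.$$

Algorithm LS backtracks on $F$ from the unit step. Whatever step it accepts, its next $z$ is the projection of $\tilde z$ onto $[0,\rho]^n$.

The following lemma collects the properties of the smoothing that we need.

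**Lemma 2.1.** *Let $x,s\in\mathbf R$ and $0\le z\le\rho$.*

(i) *If $v>\rho/8$, or $xs\ge0$, or $|s|\le u/2$, then $\rho h(x+s)\le\rho h(x)-\hat zs+8vs^2/u$.*

(ii) *The function $\Gamma(x,z)=\rho h(x)+zx-\mu\sqrt{z(\rho-z)}$ satisfies*

$$\Gamma(x,z)=u\left(\sqrt{(1-t)z}-\sqrt{t(\rho-z)}\right)^2\le\frac{u(z-\hat z)^2}{v}.$$

(iii) *The function $\varphi(x)=x+u$ satisfies $\mu^2/(2u)\le\varphi(x)\le2u$ and $\varphi(x+s)\ge\varphi(x)(1+s/u)$.*

*Proof.* (i) Since $\sqrt{u^2+2xs+s^2}\le u+(2xs+s^2)/(2u)$, the first-order Taylor remainder of $\rho h$ is at most $\rho s^2/(4u)$. This settles the case $v>\rho/8$. In the other two cases, $h''\le4\mu^2/u^3$ between $x$ and $x+s$. The remainder is then at most $2\rho\mu^2s^2/u^3\le8vs^2/u$ by (2.1).

(ii) The identity follows from $\rho h+zx=uv$ and $2u\sqrt{t(1-t)}=\mu$. Denote the two square roots by $a$ and $b$. Then $a^2-b^2=z-\hat z$ and $(a+b)^2\ge a^2+b^2=v$, which gives the inequality.

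(iii) We have $\varphi=2u(1-t)$, $\varphi'=\varphi/u$, and $\varphi$ is convex. □

## 3 Algorithm and Its Iteration Bounds

We state the algorithm in Section 3.1 and estimate its step sizes in Section 3.2. The iteration bounds are proved in Sections 3.3 and 3.4.

### 3.1 Computing an approximate SKKT point

The step rule has three parts.

First, let $\bar\alpha$ be the largest $\alpha\in(0,1]$ such that

$$\alpha|\Delta x_i|\le u_i/2\quad\text{for all $i$ with } x_i\Delta x_i<0\text{ and }v_i\le\rho/8. \tag{3.1}$$

This resembles the fraction-to-the-boundary rule of interior point methods, but a variable with $v_i>\rho/8$ may cross its bound freely.

Second, the update of $z$ is tied to the primal step size $\alpha$. With $d_i=\min\{z_i,\rho-z_i\}$, we set

$$z_i(\alpha)=\text{the projection of } z_i+\alpha\Delta z_i\text{ onto }\Big[\big(1-\tfrac\alpha4\big)d_i,\ \rho-\big(1-\tfrac\alpha4\big)d_i\Big]. \tag{3.2}$$

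Thus a short primal step can reduce $d_i$ only slightly.

Third, we compensate for the curvature of $g$ by repeated second-order corrections, an idea taken from Fletcher [8] and Wright and Tenny [14]. Let $N=AU^2A^T+\mu I$, $J=\lceil\log_2(1/\mu)\rceil$ and

$$E(\xi)=g(x+\alpha\Delta x+U^2A^T\xi)-g(x)-\alpha A\Delta x+\mu\xi,$$

where $A$ and $U$ are evaluated at $x$. Starting from $\xi^0=0$, compute $\xi^{l+1}=\xi^l-N^{-1}E(\xi^l)$. We call $\alpha$ *admissible* if $\|\xi^{l+1}-\xi^l\|\le2^{-l}\|\xi^1\|$ for $l=0,\dots,J$, and put

$$x(\alpha)=x+\alpha\Delta x+U^2A^T\xi^J.$$

If $g$ is affine, every $\alpha$ is admissible and $x(\alpha)=x+\alpha\Delta x$.

**Algorithm AS (arc search)**

**Step 0.** (Initialize) Choose $w_0$ with $z_0\in[0,\rho]^n$, $\mu\in(0,1]$, $\varepsilon\in[0,1]$ and $\beta,\varepsilon_0\in(0,1)$. Put $k=0$.

**Step 1.** (Termination) Stop if $\|r(w_k,\mu)\|\le\varepsilon$.

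**Step 2.** (Direction) Choose $G_k$ and solve (2.2) at $w_k$.

**Step 3.** (Step size) Let $\alpha_k$ be the first of $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ that is admissible and satisfies

$$F(x_k(\alpha),y_k+\alpha\Delta y_k)\le F(x_k,y_k)-\varepsilon_0\alpha\delta_k^2. \tag{3.3}$$

**Step 4.** (Update) Put $w_{k+1}=(x_k(\alpha_k),\,y_k+\alpha_k\Delta y_k,\,z_k(\alpha_k))$, increase $k$ by one and return to Step 1. □

The following hypotheses are implied by Assumption G of [13].

**Assumption A**

(A1) The gradients of $f,g_1,\dots,g_m$ are locally Lipschitz continuous.

(A2) The iterates $x_k$ lie in a compact set $\Omega$.

(A3) There are $\lambda,\Lambda>0$ with $\|G_k\|\le\Lambda$ and $B_k\succeq\lambda I$ for all $k$. □

We also fix $\gamma>0$ such that

$$N_k\succeq\gamma I\quad\text{for all }k. \tag{3.4}$$

This is no additional restriction, because $\gamma=\mu$ always works. If $m=0$, we take $\gamma=1$.

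Suppose that, at every $x\in\Omega$, the gradients $\nabla g_j(x)$ and the unit vectors $e_i$ with $x_i=0$ are linearly independent. We call this the *linear independence condition*. It makes $A\operatorname{diag}(x)^2A^T$, the matrix of Dikin's affine scaling method [6], positive definite on $\Omega$. Since $N$ dominates this matrix, $\gamma$ can then be chosen independently of $\mu$.

From now on, a *constant* is a positive number that depends only on $f,g,\Omega,\lambda,\Lambda,\gamma,\rho,\sigma,\beta,\varepsilon_0$ and a bound on $\|y_0\|$. It has no other dependence on $\mu$, and none on $\varepsilon$ or $z_0$. The letter $C$ denotes constants whose values may change. We write

$$F_k=F(x_k,y_k),\qquad \tau_k=\sum_{j<k}\alpha_j.$$

Assumption A is in force for the rest of Section 3.

### 3.2 Estimates of the step sizes

We first show that the Newton multipliers are stable.

**Lemma 3.1.** *The norms of $\Delta x_k,\tilde y_k,\tilde z_k$ and $y_k$ are bounded by a constant. Moreover, for all $j$ and $k$,*

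$$\|\Delta x_k\|^2+\Delta x_k^TU_k^{-1}V_k\Delta x_k+\frac1\mu\|A_k\Delta x_k\|^2\le C\delta_k^2, \tag{3.5}$$

$$\|\tilde y_k-\tilde y_j\|+\|\tilde z_k-\tilde z_j\|\le C(\delta_k+\delta_j+\|x_k-x_j\|). \tag{3.6}$$

*Proof.* Inequality (3.5) follows from (2.3) and (A3). Put $\xi=-N^{-1}g$ and $s=U^2A^T\xi$, so that $As+\mu\xi=-g$. Then

$$B(\Delta x-s)=-\nabla f+\hat z-Gs-VUA^T\xi+A^T\xi.$$

The right-hand side is bounded by a constant, and hence so is $\Delta x$.

Equations (2.2) give

$$N\tilde y=b(x)+\big(AU(UG+V)-A\big)\Delta x,\qquad b(x)=AU(U\nabla f-U\hat z)-g.$$

Thus $\tilde y_k$ is bounded. So are $\tilde z_k$, by (2.2), and $y_k$, which is a convex combination of $y_0$ and earlier $\tilde y_j$.

We have $u_i\hat z_i=\rho h(x_i)$, and both $u_i$ and $h$ are 1-Lipschitz. Hence $b$ and $N$ are Lipschitz on $\Omega$, uniformly in $\mu$. The identity

$$N_k(\tilde y_k-\tilde y_j)=(N_k\tilde y_k-N_j\tilde y_j)+(N_j-N_k)\tilde y_j$$

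now proves (3.6) for $\tilde y$. The first equation of (2.2) proves it for $\tilde z$. □

The next lemma shows that only rule (3.1) can force a very short step.

**Lemma 3.2.** *There is a constant $\alpha_*\le1/4$ such that Step 3 ends with $\alpha_k\ge\min\{\bar\alpha_k,\alpha_*\}$. For every admissible $\alpha\le1$,*

$$\|\xi^J\|\le C\alpha^2\|\Delta x\|^2,\qquad \|g(x(\alpha))-g(x)-\alpha A\Delta x\|\le C\mu\alpha^2\|\Delta x\|^2. \tag{3.7}$$

*Furthermore, $\|x_{k+1}-x_k\|\le C\alpha_k\delta_k$, and $|F_k|\le C$ whenever $\tau_k\ge\log(1/\mu)$.*

*Proof.* By (A1) and Lemma 3.1, $\|\xi^1\|\le C\alpha^2\|\Delta x\|^2$. Admissibility gives $\|\xi^J\|\le2\|\xi^1\|$ and $\|E(\xi^J)\|\le\|N\|\mu\|\xi^1\|$. This proves (3.7) and the bound on $x_{k+1}-x_k$.

For $\|\xi\|\le1$, the derivative of $\xi\mapsto\xi-N^{-1}E(\xi)$ has norm at most $C(\alpha+\|\xi\|)$. If $\alpha$ is below a suitable constant, this map is a $\frac12$-contraction of the ball $\|\xi\|\le2\|\xi^1\|$ into itself. Such an $\alpha$ is admissible.

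Let $\alpha\le\bar\alpha$ be admissible, and put $q=g(x(\alpha))-g(x)-\alpha A\Delta x$. Then

$$g(x(\alpha))+\mu(y+\alpha\Delta y)=(1-\alpha)(g+\mu y)+q.$$

By (3.7) and the boundedness of $\Delta x$, the vector $q$ contributes at most $C\alpha^2\delta^2$ to each quadratic term of $F$. The correction $U^2A^T\xi^J$ contributes at most $C\alpha^2\delta^2$ to $f+\rho\sum h$. By (3.1), Lemma 2.1(i) applies to every $s=\alpha\Delta x_i$. Using (3.5) for the remaining second-order terms, we obtain

$$F(x(\alpha),y+\alpha\Delta y)\le F(x,y)-\alpha\delta^2+C\alpha^2\delta^2.$$

Hence every $\alpha\le\bar\alpha$ below a constant is accepted, which gives $\alpha_*$.

Finally, (2.2) and (3.7) yield $\|g(x_{k+1})\|\le(1-\alpha_k)\|g(x_k)\|+C\alpha_k\mu$. Thus $\|g(x_k)\|\le C(\exp(-\tau_k)+\mu)$, and the last assertion follows. □

Let $R\ge1$ be a constant that bounds all $u_i$ on $\Omega$, and put $\omega=\rho\mu^2/(8R^2)$. By (2.1),

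$$z\le\rho/4\quad\Longrightarrow\quad v\ge z+t\rho/2\ge z+\omega. \tag{3.8}$$

We will also use the reflection $(x,z)\mapsto(-x,\rho-z)$ of one component. It preserves $u,v,d$, the last equation of (2.2), and rules (3.1) and (3.2).

Individual steps may be tiny, but they are long on average. The following proof counts steps with a logarithmic potential, in the spirit of the analysis of quasi-Newton methods by Byrd and Nocedal [3].

**Lemma 3.3.** *For every $k$, we have $k\le C(\tau_k+\log(2/\mu))$.*

*Proof.* The function $\Psi=\sum_i\log(d_i+\omega)$ takes values in $[n\log\omega,n\log\rho]$. By (3.2), a step of size $\alpha$ decreases each term by at most $-\log(1-\alpha/4)\le\alpha/3$.

Consider an iteration with $\alpha<\alpha_*$. By Lemma 3.2, $\alpha=\bar\alpha<1$, so (3.1) is an equality for some component. After a reflection, this component satisfies $x>0$, $\alpha\Delta x=-u/2$ and $v\le\rho/8$. Since $t<1/2$, we have $z\le2v\le\rho/4$. Thus $z+\omega\le v$ by (3.8), and $\hat z\le v$ by (2.1). The number

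$$z+\alpha\Delta z=(1-\alpha)z+\alpha\hat z+v/2$$

lies in $[z,3v/2]\subset[z,\rho/2]$, so the projection does not change it. Consequently $d+\omega$ grows by a factor of at least $1-\alpha+1/2\ge5/4$.

The number of such iterations before $k$ is therefore at most

$$\frac{n\tau_k/3+n\log(\rho/\omega)}{\log(5/4)}.$$

The number of other iterations is at most $\tau_k/\alpha_*$. □

### 3.3 Global convergence of Algorithm AS

A small $\delta_k$ does not by itself give a small residual. If $|x_i|$ is of order $\mu$, then $\tilde z_i$ can be far outside $[0,\rho]$ while $\delta_k$ is of order $\sqrt\mu$. The next lemma shows that this situation cannot persist.

**Lemma 3.4.** *There are constants $c_1\le1$, $C_1\ge8$ and $C_2$ with the following property. Let $0<\eta\le c_1$ and $T\ge C_1\log(2/(\mu\eta))$. Suppose that $j<l$ satisfy*

$$T\le\tau_l-\tau_j\le T+1,\qquad F_j-F_l\le\eta^2/T.$$

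*Then $\|r(w_l,\mu)\|\le C_2\eta$. In addition, $\delta_b+\|\tilde z_b-z_b\|\le C_2\eta$ for some $b$ with $j\le b<l$.*

*Proof.* The constants $C,C_3,C_4$ below do not depend on the choice of $c_1\le1$ and $C_1\ge8$.

*(i) The Newton multipliers are almost constant.* By (3.3) and the Cauchy–Schwarz inequality,

$$\sum_{k=j}^{l-1}\alpha_k\delta_k^2\le\frac{\eta^2}{\varepsilon_0T},\qquad \sum_{k=j}^{l-1}\alpha_k\delta_k\le C\eta. \tag{3.9}$$

Hence $x_j,\dots,x_l$ lie within $C\eta$ of each other. Let $j'$ be the first index with $\tau_{j'}-\tau_j\ge T/2$. Since $\tau_l-\tau_{j'}\ge T/2-1\ge1$, some $b$ with $j'\le b<l$ has $\delta_b\le C\eta$. Put $\bar y=\tilde y_b$ and $\bar z=\tilde z_b$. Then (3.6) gives

$$\|\tilde y_k-\bar y\|+\|\tilde z_k-\bar z\|\le C_3(\eta+\delta_k),\qquad j\le k<l. \tag{3.10}$$

*(ii) The vector $\bar z$ lies within $C\eta$ of $[0,\rho]^n$.* Fix a component and omit its index. If $\bar z\le-C_3\eta$, then $\tilde z_k\le C_3\delta_k$, and (3.2) implies

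$$z_{k+1}\le(1-\alpha_k/4)z_k+C_3\alpha_k\delta_k.$$

By (3.9) and $\exp(-T/8)\le\eta$, it follows that $z_k\le C_4\eta$ for $j'\le k\le l$. We choose $c_1$ so that $C_4c_1\le\rho/4$.

Suppose, for a contradiction, that $\bar z<-(2C_3+C_4)\eta$. For $j'\le k<l$, define

$$a_k=\frac{\alpha_k\Delta x_k}{u_k}=\frac{\alpha_k(\hat z_k-\tilde z_k)}{v_k},\qquad \theta_k=(1+a_k)\left(\frac{z_{k+1}+\omega}{z_k+\omega}\right)^2.$$

We claim that $a_k\ge-1/2$. If $v_k>\rho/8$, then $a_k\ge-8C_3\alpha_k\delta_k/\rho\ge-C\eta$, which suffices for small $c_1$. If $v_k\le\rho/8$, then (3.8) gives $t_k\le1/4$. Hence $x_k>0$, and the claim follows from (3.1).

Since $z_k,z_{k+1}\le\rho/4$, rule (3.2) gives

$$z_{k+1}=\max\{(1-\alpha_k/4)z_k,\ (1-\alpha_k)z_k+\alpha_k\hat z_k-a_kv_k\}.$$

We distinguish three cases.

- If $\delta_k\le\eta$, then $\tilde z_k\le-C_4\eta\le-z_k$ by (3.10). Since $v_k\le\hat z_k+z_k$, we get $a_k\ge\alpha_k$. Therefore
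$$\theta_k\ge(1+\alpha_k)(1-\alpha_k/4)^2\ge1+\alpha_k/8\ge\exp(\alpha_k/9).$$
- If $\delta_k>\eta$ and $a_k\ge0$, then $\theta_k\ge(1-\alpha_k)^2$.
- If $\delta_k>\eta$ and $a_k<0$, then (3.8) gives $z_{k+1}+\omega\ge(1-\alpha_k+|a_k|)(z_k+\omega)$. Since $|a_k|\le1/2$,
$$\theta_k\ge(1-\alpha_k)^2(1-|a_k|)(1+|a_k|)^2\ge(1-\alpha_k)^2.$$

By (3.9), the step sizes in the last two cases sum to at most $1/(\varepsilon_0T)$, which is at most $1/2$ for large $C_1$. Those in the first case therefore sum to at least $(T-3)/2$.

Lemma 2.1(iii), (3.7) and $1+a_k\ge1/2$ give

$$\frac{\varphi(x_{k+1})}{\varphi(x_k)}\ge1+a_k-C\alpha_k\delta_k^2\ge(1+a_k)(1-2C\alpha_k\delta_k^2).$$

For small $c_1$, the numbers $2C\alpha_k\delta_k^2$ sum to at most $1/2$. Multiplying over $j'\le k<l$, we obtain

$$\frac{\varphi(x_l)(z_l+\omega)^2}{\varphi(x_{j'})(z_{j'}+\omega)^2}\ge\frac18\exp\left(\frac{T-3}{18}\right).$$

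By Lemma 2.1(iii), the left-hand side is at most $(4R^2/\mu^2)(\rho/\omega)^2=256R^6/\mu^6$. This is impossible for large $C_1$. Hence $\bar z\ge-C\eta$, and reflection gives $\bar z\le\rho+C\eta$.

*(iii) The dual iterates approach $(\bar y,\bar z)$.* Let $z^\circ$ be the projection of $\bar z$ onto $[0,\rho]^n$. In each component, the interval in (3.2) contains $z+(\alpha/4)(z^\circ-z)$. The projection of $z+\alpha(z^\circ-z)$ onto that interval is thus within $(1-\alpha/4)|z-z^\circ|$ of $z^\circ$. Since projections are nonexpansive, part (ii) and (3.10) give

$$\|z_{k+1}-z^\circ\|\le(1-\alpha_k/4)\|z_k-z^\circ\|+C\alpha_k(\eta+\delta_k).$$

The same recursion holds for $\|y_k-\bar y\|$. With (3.9), we conclude that

$$\|y_k-\bar y\|+\|z_k-\bar z\|\le C\eta,\qquad j'\le k\le l.$$

Taking $k=b$ proves the second assertion. By (2.2), $\|r((x_b,\bar y,\bar z),\mu)\|\le C\delta_b$. On bounded sets, $r(\cdot,\mu)$ is Lipschitz uniformly in $\mu$. Taking $k=l$ therefore proves the first assertion. □

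We can now prove the main theorem.

**Theorem 3.5.** *Suppose that Assumption A holds.*

(i) *If $0<\varepsilon\le1$, Algorithm AS stops after at most*

$$C\,\varepsilon^{-2}\log^2\frac{2}{\mu\varepsilon}$$

*iterations. If $\Omega,\lambda,\Lambda$ and the bound on $\|y_0\|$ are independent of $\mu$, and the linear independence condition holds on $\Omega$, then $C$ is independent of $\mu$.*

(ii) *If $\varepsilon=0$ and the sequence $\{w_k\}$ is infinite, then it is bounded and $r(w_k,\mu)\to0$. In particular, all its accumulation points are SKKT points.*

*Proof.* (i) Put $\eta=\min\{c_1,\varepsilon/C_2\}$ and $T=C_1\log(2/(\mu\eta))$. Let $k_0$ be the first index with $\tau_{k_0}\ge\log(1/\mu)$. Let $k_{s+1}$ be the first index with $\tau_{k_{s+1}}-\tau_{k_s}\ge T$, as long as it exists.

Call the block from $k_s$ to $k_{s+1}$ *unsuccessful* if the algorithm does not stop at $k_{s+1}$. By Lemma 3.4, such a block decreases $F$ by more than $\eta^2/T$. By Lemma 3.2, there are at most $CT/\eta^2$ of them. Hence $\tau_k\le CT^2/\eta^2$ for every iterate, and Lemma 3.3 gives the bound. The statement about $\mu$ follows from the discussion after (3.4).

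(ii) Boundedness follows from Lemma 3.1. The sequence $\{F_k\}$ converges, and $\tau_k\to\infty$ by Lemma 3.3. Fix $\eta\le c_1$ and the corresponding $T$. For large $l$, let $j$ be the last index with $\tau_l-\tau_j\ge T$. Then $F_j-F_l\to0$ as $l\to\infty$, so Lemma 3.4 gives $\limsup_l\|r(w_l,\mu)\|\le C_2\eta$. Since $\eta$ is arbitrary, the proof is complete. □

Each iteration solves one Newton system. By Lemma 3.2, the number of trial steps per iteration is bounded by a constant. If $g$ is nonlinear, an iteration also factorizes $N_k$ once and uses $O(\log(2/\mu))$ back-solves and evaluations of $g$.

### 3.4 Strongly convex and nondegenerate problems

We next remove the factor $\varepsilon^{-2}$ under either of two conditions.

**Assumption B.** One of the following holds.

(B1) The map $g$ is affine, and $f+\frac14\|g\|^2$ is strongly convex.

(B2) The functions $f$ and $g$ are $C^2$, and every KKT point $w^*$ of (1.2) with $x^*\in\Omega$ is nondegenerate. That is, with $\mathcal I=\{i:x_i^*=0\}$, we have $0<z_i^*<\rho$ for $i\in\mathcal I$, and the Hessian of $L$ with respect to $(x,y,z_{\mathcal I})$ is nonsingular at $w^*$. □

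Condition (B1) does not require strict complementarity. Condition (B2) allows several local minimizers and saddle points.

**Lemma 3.6.** *Suppose that (B1) holds, or that (B2) holds and $\mu$ is below a suitable constant. Then there are a constant $c_2$ and a nonempty set $\mathcal V\subset[-C,C]$ of at most $C$ elements, possibly depending on $\mu$, such that*

$$\delta_k+\|\tilde z_k-z_k\|\le\eta\le c_2\quad\Longrightarrow\quad\operatorname{dist}(F_k,\mathcal V)\le C\eta^2.$$

*Proof.* We omit $k$. Put $z_i'=\hat z_i$ if $v_i\le u_i$, and $z_i'=z_i$ otherwise. In the first case, $|z_i'-\tilde z_i|\le|\Delta x_i|$ and $\Gamma(x_i,z_i')=0$. In the second case, $|z_i'-\tilde z_i|\le\eta$, and Lemma 2.1(ii) gives

$$\Gamma(x_i,z_i')\le2v_i\Delta x_i^2/u_i+2\eta^2.$$

By (2.2) and (3.5), we obtain

$$\|\nabla_xL(x,\tilde y,z')\|^2+\sum_i\Gamma(x_i,z_i')+\frac{\|g+\mu\tilde y\|^2}{2\mu}\le C\eta^2. \tag{3.11}$$

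Define $L_\mu(w)=L(w)+\mu\sum_i\sqrt{z_i(\rho-z_i)}-\mu\|y\|^2/2$. For all $w$ with $z\in[0,\rho]^n$,

$$F_0(x)=L_\mu(w)+\sum_i\Gamma(x_i,z_i)+\frac{\|g(x)+\mu y\|^2}{2\mu}. \tag{3.12}$$

Since $0\le F_k-F_0(x_k)\le\delta_k^2/2$, it follows that

$$|F_k-L_\mu(x,\tilde y,z')|\le C\eta^2. \tag{3.13}$$

Assume (B1), and put $Q=L_\mu(\cdot,\tilde y,z')+\frac14\|g(\cdot)+\mu\tilde y\|^2$. This function differs from $f+\frac14\|g\|^2$ by an affine function, and $Q\le F_0$ by (3.12). By (3.11), $\|\nabla Q(x)\|\le C\eta$. Strong convexity and (3.13) give

$$F_k\ge\min F_0\ge\min Q\ge Q(x)-C\eta^2\ge F_k-C\eta^2.$$

We take $\mathcal V=\{\min F_0\}$. This value is at least $\min(f+\frac14\|g\|^2)$. It is at most a constant, because the point $x_0-U_0^2A^TN_0^{-1}g(x_0)$ has norm at most $C$ and satisfies $\|g\|\le C\mu$.

Assume (B2). The point $(x,\tilde y,z)$ lies in a fixed compact set, and its residual $r(\cdot,0)$ has norm at most $C(\eta+\mu)$. It is therefore arbitrarily close to a KKT point in that set when $\eta$ and $\mu$ are small. By compactness, it suffices to find one value that works in a neighborhood of each such KKT point $w^*$.

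Near $w^*$ and for small $\mu$, we have $v_i>u_i$ exactly when $i\in\mathcal I$. Let $M_\mu(x,y,z_{\mathcal I})$ be $L_\mu$ with $z_i$ replaced by $\hat z_i$ for $i\notin\mathcal I$, that is,

$$M_\mu=f-y^Tg-\frac\mu2\|y\|^2+\sum_{i\in\mathcal I}\left(\mu\sqrt{z_i(\rho-z_i)}-z_ix_i\right)+\rho\sum_{i\notin\mathcal I}h(x_i).$$

This function is $C^2$ jointly in its variables and $\mu$ near $(x^*,y^*,z^*_{\mathcal I},0)$. At that point, its gradient with respect to $(x,y,z_{\mathcal I})$ vanishes and its Hessian is nonsingular. The implicit function theorem gives a nearby critical point of $M_\mu$, with value $c(\mu)$.

On a neighborhood independent of $\mu$, the distance to this critical point is at most $C\|\nabla M_\mu\|$. Hence

$$|M_\mu-c(\mu)|\le C\|\nabla M_\mu\|^2.$$

At $(x,\tilde y,z_{\mathcal I})$, the derivatives in $x$ and $y$ have norm at most $C\eta$ by (3.11). For $i\in\mathcal I$, the variable $z_i$ stays away from $0$ and $\rho$. Thus (3.12) and Lemma 2.1(ii) give

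$$|\partial M_\mu/\partial z_i|=|\partial\Gamma/\partial z_i|\le C\sqrt{u_i\Gamma(x_i,z_i)}\le C\eta.$$

With (3.13), this yields $|F_k-c(\mu)|\le C\eta^2$. We let $\mathcal V$ consist of these finitely many values and $0$. □

**Theorem 3.7.** *Suppose that Assumptions A and B hold and that, in case (B2), $\mu$ is below a suitable constant. For $0<\varepsilon\le1$, Algorithm AS stops after at most*

$$C\log\frac2\varepsilon\,\log^2\frac2{\mu\varepsilon}$$

*iterations. The constants are independent of $\mu$ under the conditions stated in Theorem 3.5(i).*

*Proof.* Put $c=\min\{c_1,c_2/C_2\}$, $\eta_0=\min\{c,\varepsilon/C_2\}$ and $T=C_1\log(2/(\mu\eta_0))$. Form blocks as in the proof of Theorem 3.5. For an unsuccessful block from $j$ to $l$, define $\eta$ by $F_j-F_l=\eta^2/T$. Lemma 3.4 shows that $\eta>\eta_0$. We claim that

$$\operatorname{dist}(s,\mathcal V)+\eta_0^2\le C\eta^2\quad\text{for all }s\in[F_l,F_j].$$

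If $\eta>c$, this holds because the left-hand side is bounded. If $\eta\le c$, Lemmas 3.4 and 3.6 give an index $b$ in the block with $\operatorname{dist}(F_b,\mathcal V)\le C\eta^2$. The claim then follows from $|s-F_b|\le\eta^2$.

Each unsuccessful block therefore satisfies

$$\int_{F_l}^{F_j}\frac{ds}{\operatorname{dist}(s,\mathcal V)+\eta_0^2}\ge\frac1{CT}.$$

These intervals have disjoint interiors and lie in $[-C,C]$. The integral over $[-C,C]$ is at most $C\log(2/\varepsilon)$. Hence there are at most $CT\log(2/\varepsilon)$ unsuccessful blocks, and $\tau_k\le CT^2\log(2/\varepsilon)$ for every iterate. Lemma 3.3 completes the proof. □

At all iterates, $\|r(w_k,0)-r(w_k,\mu)\|\le C\mu$. When the constants are independent of $\mu$, one call with $\mu=\varepsilon$ therefore solves the KKT conditions of (1.2) to accuracy $O(\varepsilon)$, without an outer iteration. It takes $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ iterations in general, and $O(\log^3(2/\varepsilon))$ iterations as $\varepsilon\to0$ under Assumption B.

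## 4 A Slow Example for the Original Step Rule

We show that neither bound holds for Algorithm LS. Let $n=4$, $m=0$ and

$$f(x)=\tfrac12\|x-(1,1,1,3)^T\|^2. \tag{4.1}$$

This problem satisfies (B1), (B2) and the linear independence condition. We use $\rho=10$, $\beta=1/2$ and $\varepsilon_0\le1/2$, which includes the values in the experiments of [13].

**Theorem 4.1.** *For every sufficiently small $\mu$, there are a starting point and matrices $G_k$ for problem (4.1) such that Algorithm LS, with any tolerance below $1$, satisfies*

$$\|r(w_k,\mu)\|\ge1\quad\text{for all }k\le\mu^{-2/3}/200.$$

*The iterates stay in a compact set independent of $\mu$, and the eigenvalues of $G_k$ lie in a fixed compact subinterval of $(0,\infty)$.*

*Proof.* Let $a$ be a power of $1/2$ with $100\mu^{2/3}\le a<200\mu^{2/3}$. We arrange that, at each iteration, exactly one of the first three components is in each of the following states.

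| State | $x_i$ | $z_i$ | $\Delta x_i$ |
|---|---|---|---|
| I | $3a/2$ | $0$ | $-1$ |
| II | $a/2$ | in $[0,10^{-5}]$ | $a$ |
| III | $a/2+a^2$ | $0$ | $1-a$ |

The fourth component satisfies $1\le x_4\le2$, $0\le z_4\le3\mu^2$ and $\Delta x_4=1$. We start from $x=(3a/2,\,a/2,\,a/2+a^2,\,1)^T$ and $z=0$.

*The dual step.* Define $\tilde z$ by the last equation of (2.2). For $x_i>0$, we have $\hat z_i\le\rho\mu^2/(4x_i^2)$ and $\hat z_i\le v_i\le\hat z_i+z_i$. In particular, $\hat z_i\le10^{-5}a$ for $i\le3$.

In state I, $0<\tilde z_i=\hat z_i(1+1/u_i)\le10^{-5}$. The ratio $\Delta x_i/u_i$ lies in $[1,2]$ in state II and in $[1,2/a]$ in state III. In both states, $-10^{-4}\le\tilde z_i\le0$, so the next $z_i$ is zero. Finally, $\tilde z_4\le\hat z_4\le3\mu^2$ and $\tilde z_4=O(\mu^2)$.

*The matrix.* Put $\kappa=3-x_4\in[1,2]$ and $p=\tilde z-\nabla f(x)$. Since $\nabla f(x)^T\Delta x=-\kappa+O(a)$, we have $p^T\Delta x\ge0.9$ for small $\mu$. Choose the BFGS update of the identity,

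$$G=I-\frac{\Delta x\Delta x^T}{\|\Delta x\|^2}+\frac{pp^T}{p^T\Delta x}.$$

This matrix is positive definite, its trace is bounded, and its determinant is $p^T\Delta x/\|\Delta x\|^2\ge0.3$. Its eigenvalues therefore lie in a fixed positive interval. Since $G\Delta x=p$, the prescribed direction is the unique solution of (2.2).

*The step size.* We have $F_0=f+10\sum_i\max\{-x_i,0\}+O(\mu)$, with $\mu=o(a)$, and $\nabla F_0^T\Delta x=-\kappa+O(a)$. For $2a\le\alpha\le1$, the component in state I incurs the penalty

$$10(\alpha-3a/2)\ge2.5\alpha.$$

By convexity, $f$ decreases by at most $(2+O(a))\alpha$. All these steps increase $F_0$ and are rejected. For $\alpha=a$, all components remain positive and $F_0$ changes by $-\kappa a+o(a)$. This step is accepted.

The states thus cycle as I → II → III → I, and $x_4$ increases by $a$ in each iteration. For $k\le1/a$, the fourth component of $\nabla_xL$ is $x_4-3-z_4\le-1$, which proves the lower bound. Afterwards we take $G_k=I$. Since $f\le F_0$ and $F_0$ decreases from a value bounded independently of $\mu$, the iterates stay in a fixed compact set. □

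From the same starting points, Algorithm AS reaches a tolerance of order $\mu$ in $O(\log^3(2/\mu))$ iterations, for every choice of matrices with eigenvalues in the same interval.

## 5 Conclusions

We have given a step rule for the exterior point method of Igarashi and Yabe that retains their global convergence conclusion and adds an iteration bound. When their assumptions and a linear independence condition hold uniformly, the bound is polylogarithmic in $1/\mu$. The original rule can need a power of $1/\mu$ under the same hypotheses.

As in [13], the results concern problem (1.2) with fixed $\rho$. Its KKT points with $x\ge0$ are KKT points of (1.1). We do not know whether linear independence is needed for uniformity in $\mu$, or whether the lower bound persists on a fixed problem with exact Hessians. The numerical performance of the new rule has not been tested.
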